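# IDEAL FORMULATIONS OF PIECEWISE MULTILINEAR RELAXATIONS OVER ACYCLIC FAMILIES OF PARTITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Richard, and Tawarmalani gave a polynomial-size mixed-integer formulation for piecewise polyhedral relaxations of multilinear functions over non-regular hyper-rectangular partitions. Leaving aside linear side constraints, it is ideal when the problem has a single partition. We give a formulation that has the same binary variables, is at least as tight, and has size polynomial in the same parameters. It is ideal, in the same sense, for any number of partitions of any dimensions, provided the incidence graph of variables and partitions is a forest. It models a set that lies between their relaxation and the relaxation over the full grid. This freedom is essential: with these binary variables, both of those relaxations can require ideal formulations of superpolynomial size on trees. For incidence treewidth $k$ and partitions of dimension at most $r$, we obtain an ideal formulation whose size is $(2r)^{O(rk)}$ times a polynomial of degree $O(k)$. We also show that this degree must grow with the treewidth.

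**Key words.** Multilinear optimization, Piecewise modeling, Ideal formulations, Non-regular partitioning, Extended formulations

**AMS subject classifications.** 90C11, 90C23, 90C26

## 1. Introduction.

We study relaxations of the multilinear program

$$
\begin{aligned}
&\text{(1.1a)} && \max && \boldsymbol c_{\boldsymbol z}^\intercal \boldsymbol z+\boldsymbol c_{\boldsymbol w}^\intercal \boldsymbol w\\
&\text{(1.1b)} && \text{s.t.} && A_{\boldsymbol z}\boldsymbol z+A_{\boldsymbol w}\boldsymbol w\le \boldsymbol b,\\
&\text{(1.1c)} && && w_j=f_j(\boldsymbol z_{I_j}), && \forall j\in[n_w],\\
&\text{(1.1d)} && && \ell_v\le z_v\le u_v, && \forall v\in[n],
\end{aligned}
$$

in which each $f_j$ is multilinear and $\boldsymbol\ell<\boldsymbol u$. Our notation follows Kim, Richard, and Tawarmalani [12].

A *hyper-rectangular partition (HP)* divides a box into finitely many full-dimensional axis-parallel boxes with disjoint interiors. It is *regular* if these boxes form a grid. For each $t\in[n_Q]$, we are given an HP $\{Q_{t,i}\}_{i\in[L_t]}$ of the domain of $\boldsymbol z_{J_t}$, where the nonempty sets $J_t$ cover $[n]$. A surjection $\sigma:[n_w]\to[n_Q]$ with $I_j=J_{\sigma(j)}$ assigns the functions to the HPs. We write $\boldsymbol f^t$ and $\boldsymbol w^t$ for the vectors of those $f_j$ and $w_j$ with $\sigma(j)=t$. The *incidence graph* $G$ has one node for each variable and one for each HP, and it joins $v$ to $t$ when $v\in J_t$.

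Let $d_{v,1}<\dots<d_{v,D_v}$ be the endpoints on axis $v$ of the boxes of all HPs, and let $\delta_{v,k}=[d_{v,k},d_{v,k+1}]$. A *cell* is a product $C=\prod_{v\in[n]}\delta_{v,k_v}$. For each $t$, exactly one box $Q_t(C)$ of the $t^{\text{th}}$ HP contains the projection of $C$. We let $\boldsymbol x(C)$ and $\boldsymbol y(C)$ be the binary vectors in which $x_{v,k}=1$ exactly when $k=k_v$, and $y_{t,i}=1$ exactly when $Q_{t,i}=Q_t(C)$. Two relaxations of (1.1c)–(1.1d) are

$$
S_{\rm in}=\bigcup_C\ \operatorname{conv}\{(\bar{\boldsymbol z},\boldsymbol f(\bar{\boldsymbol z}))\}_{\bar{\boldsymbol z}\in\operatorname{vert}C}\times\{(\boldsymbol x(C),\boldsymbol y(C))\},
$$

$$
S_{\rm out}=\bigcup_C\ \Big\{(\boldsymbol z,\boldsymbol w)\ \Big|\ (\boldsymbol z_{J_t},\boldsymbol w^t)\in\operatorname{conv}\{(\bar{\boldsymbol z},\boldsymbol f^t(\bar{\boldsymbol z}))\}_{\bar{\boldsymbol z}\in\operatorname{vert}Q_t(C)}\ \forall t\Big\}\times\{(\boldsymbol x(C),\boldsymbol y(C))\}.
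$$

The set $S_{\rm in}$ is the tightest piecewise polyhedral relaxation over the full grid. The set $S_{\rm out}\supseteq S_{\rm in}$ is the one modeled by formulation (IPPR2) of [12].

A *formulation* of a set $S$ is a polytope with integrality requirements on $\boldsymbol x$, and possibly on auxiliary variables, whose feasible set projects onto $S$ in the space of $(\boldsymbol z,\boldsymbol w,\boldsymbol x,\boldsymbol y)$. Its *size* is its number of variables and constraints. It is *ideal* if all vertices of the polytope meet the integrality requirements. As in the proofs of [12], idealness refers to the system without the side constraints (1.1b), which are appended afterwards. We call a formulation *admissible* if

$$S_{\rm in}\subseteq S\subseteq S_{\rm out}.$$

An admissible formulation thus gives a relaxation of (1.1) that is at least as tight as (IPPR2).

We set $r=\max_t|J_t|$, $L=\max_tL_t$, and $D=\max_vD_v$, and we let $N$ be the largest number of vertices in an HP. We also set

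$$K=\min\{2rD,\ \lceil\log_2\Phi\rceil+1\},\qquad \Phi=\max_{v,k}\frac{u_v-\ell_v}{d_{v,k+1}-d_{v,k}}.$$

Theorem 3.3 of [12] states that (IPPR2) has size polynomial in $n$, $n_w$, and $N$, apart from (1.1b), and that it is *locally ideal*, meaning ideal when $n_Q=1$. Formulations for decision trees have the same limitation: they are ideal for one tree but not, in general, for an ensemble [4, 13]. Formulations over regular HPs [9, 17], including that of [12, Theorem 2.2], use one multiplier per grid point, and hence up to $D^r$ variables. He and Tawarmalani [8] avoid these multipliers for bilinear and supermodular functions. Zhu, He, and Tawarmalani [19] show that corner points suffice to convexify multilinear functions over axis-aligned regions.

Several HPs can be treated together by applying the results of Kolman and Koutecký [14] to the full grid. This again takes up to $D^r$ variables, even when $G$ is a tree. Since $r$ may be of order $\log N$, that size is not polynomial in the parameters of [12]. For monomials in binary variables, polynomial-size convex hulls are known under acyclicity [7] and under bounded incidence treewidth [5]. Those results involve no discretization points.

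This paper makes three contributions.

(i) We give an admissible formulation of size $O(n_w)+2^{O(r)}n_QLDK$, which is polynomial in $n_w$ and $N$, and which is ideal whenever $G$ is a forest (Theorem 3.3). The case $n_Q=1$ of [12] is the case in which $G$ is a star centered at the only HP.

(ii) When $G$ has treewidth $k$, we give an ideal admissible formulation of size $O(n_w+(n+n_Q)W^{k+1})$, where $W=\max\{2D,(2r)^{O(r)}LK\}$ (Theorem 3.5). The exponents of $L$ and $D$ do not depend on $r$.

(iii) We prove that (i) becomes false if one insists on $S=S_{\rm out}$ or on $S=S_{\rm in}$, and that the exponent in (ii) cannot stay bounded on any class of incidence graphs of unbounded treewidth (section 4).

The main new ingredient is the family of convex multipliers constructed in section 2.

## 2. Convex Multipliers Over a Single Hyper-Rectangle.

In this section, we work with the box $[0,1]^r$. For $s\in\mathbb R$, write $s(1)=s$ and $s(0)=1-s$. For $\boldsymbol s\in\mathbb R^r$, define the *product multipliers* $\boldsymbol\pi(\boldsymbol s)$ by

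$$\pi_{\boldsymbol a}(\boldsymbol s)=\prod_{v\in[r]}s_v(a_v),\qquad \boldsymbol a\in\{0,1\}^r.$$

If $\boldsymbol\tau$ is binary, then $\boldsymbol\pi(\boldsymbol\tau)$ is the unit vector indexed by $\boldsymbol\tau$. Every multilinear $f$ satisfies

$$f(\boldsymbol s)=\sum_{\boldsymbol a}f(\boldsymbol a)\,\pi_{\boldsymbol a}(\boldsymbol s);\tag{2.1}$$

see [12, Lemma 3.5]. For $\boldsymbol s\in[0,1]^r$, the vector $\boldsymbol\pi(\boldsymbol s)$ belongs to the set of all multipliers that represent $\boldsymbol s$,

$$T(\boldsymbol s)=\Big\{\boldsymbol\lambda\ge\boldsymbol 0\ \Big|\ \sum_{\boldsymbol a}\lambda_{\boldsymbol a}=1,\ \sum_{\boldsymbol a}\lambda_{\boldsymbol a}\boldsymbol a=\boldsymbol s\Big\}.$$

At a grid point $\boldsymbol s$, the set $S_{\rm in}$ uses only $\boldsymbol\pi(\boldsymbol s)$, whereas $S_{\rm out}$ allows all of $T(\boldsymbol s)$. We construct finite sets $\Lambda(\boldsymbol s)$ with

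$$\boldsymbol\pi(\boldsymbol s)\in\operatorname{conv}\Lambda(\boldsymbol s)\subseteq T(\boldsymbol s)$$

that can be described compactly for all grid points at once. Section 2.1 approximates the product multipliers, section 2.2 removes the error, and section 2.3 gives the descriptions. We use the constants

$$\gamma=\frac1{6r^2},\qquad \varepsilon=\frac1{48r^3},\qquad M=2^{\lceil\log_2(r^2/\varepsilon)\rceil},\qquad \eta=\frac{\varepsilon}{2M}.$$

### 2.1. Multipliers From Cyclic Shifts.

We arrange $M$ *slots* $\mathbb Z_M=\{0,\dots,M-1\}$ on a circle and let each coordinate occupy an arc. The arcs are shifted cyclically, a device familiar from numerical integration [6].

For $\boldsymbol p\in[0,1]^r$ and a *shift* $\boldsymbol\theta\in\mathbb Z_M^r$, define $q_v\in\mathbb Z_M$, $\varphi_v\in[0,1]$, $j_v\in\mathbb Z_M$, and $\omega_v\in\{0,1\}$ by

$$q_v=\min\{\lfloor Mp_v\rfloor,M-1\},\qquad \varphi_v=Mp_v-q_v,\qquad \theta_v+q_v=j_v+\omega_vM.\tag{2.2}$$

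For each slot $j$, define $\boldsymbol c^j\in[0,1]^r$ by

$$c^j_v=\begin{cases}1&\text{if }(j-\theta_v)\bmod M<q_v,\\ \varphi_v&\text{if }j=j_v,\\ 0&\text{otherwise.}\end{cases}$$

Since $\sum_jc^j_v=Mp_v$, we have

$$\boldsymbol\kappa(\boldsymbol p,\boldsymbol\theta):=\frac1M\sum_{j\in\mathbb Z_M}\boldsymbol\pi(\boldsymbol c^j)\in T(\boldsymbol p).$$

We say that $\boldsymbol\theta$ *separates* $\boldsymbol p$ if $j_1,\dots,j_r$ are distinct.

There are $M^r$ shifts, which is too many for a polynomial bound. We select a subfamily with the generator of Impagliazzo, Nisan, and Wigderson [10], adapting its accuracy to each level of the recursion.

**LEMMA 2.1.** *There is an explicit multiset $\Theta$ of $2^{O(r)}$ shifts with the following property. For all maps $g_1,\dots,g_r:\mathbb Z_M\to\{0,1,*\}$, the distributions of $(g_v(\theta_v))_{v\in[r]}$ for $\boldsymbol\theta$ uniform in $\Theta$ and for $\boldsymbol\theta$ uniform in $\mathbb Z_M^r$ are at $\ell_1$-distance at most $\eta$.*

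*Proof.* We use the following result of [2]. For positive integers $b$ and $c$, there is an explicit multiset $B$ of $4^c$ vectors in $\{0,1\}^b$ such that $|\mathbb E_{y\in B}(-1)^{\langle u,y\rangle}|\le b/2^c$ for all nonzero $u\in\{0,1\}^b$.

Let $R$ be the power of two in $[r,2r)$. For $2^i\le R$, we define maps $\Gamma_i:\{0,1\}^{b_i}\to\mathbb Z_M^{2^i}$. Let $b_0=\log_2M$ and let $\Gamma_0$ be a bijection. Given $\Gamma_i$, put $\eta_i=\eta/(R\,3^{2^i})$ and take $B$ as above with $b=b_i$ and $c=\lceil\log_2(b_i/\eta_i)\rceil$. Define

$$\Gamma_{i+1}(u,y)=(\Gamma_i(u),\Gamma_i(u\oplus y)),\qquad u\in\{0,1\}^{b_i},\ y\in B,$$

so that $b_{i+1}=b_i+2c$.

Let $\Delta_i$ be the largest $\ell_1$-error of $\Gamma_i$, on a uniform input, over all choices of $2^i$ maps $g_v$. Then $\Delta_0=0$. For sets $U,U'\subseteq\{0,1\}^{b_i}$ of densities $\mu,\mu'$, Fourier expansion and the Cauchy–Schwarz inequality give

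$$\big|\Pr[u\in U,\ u\oplus y\in U']-\mu\mu'\big|\le\eta_i\sqrt{\mu\mu'}.$$

Each half of the output partitions $\{0,1\}^{b_i}$ into at most $3^{2^i}$ sets, according to its image under the maps $g_v$. The square roots of their densities sum to at most $3^{2^i/2}$. The joint distribution of the two images is therefore within $\eta_i3^{2^i}=\eta/R$ of the product of its marginals. Hence $\Delta_{i+1}\le2\Delta_i+\eta/R$, and so $\Delta_i\le(2^i-1)\eta/R\le\eta$.

Finally, $b_0=O(\log 2r)$ and $b_{i+1}\le b_i+2\log_2b_i+2^{i+2}+O(\log 2r)$. Induction gives $b_i=O(2^i+(i+1)\log 2r)=O(r)$. We let $\Theta$ consist of the first $r$ coordinates of the outputs of the last map. ∎

**LEMMA 2.2.** *For every $\boldsymbol p\in[0,1]^r$, there is a convex combination $\bar{\boldsymbol\kappa}$ of the vectors $\boldsymbol\kappa(\boldsymbol p,\boldsymbol\theta)$, with $\boldsymbol\theta\in\Theta$ separating $\boldsymbol p$, such that $\bar{\boldsymbol\kappa}\le\boldsymbol\pi(\boldsymbol p)/(1-\varepsilon)$ componentwise.*

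*Proof.* The *pattern* of $\boldsymbol\theta$ in slot $j$ is the word $\boldsymbol\chi\in\{0,1,*\}^r$ obtained from $\boldsymbol c^j$ by writing $*$ in each position $v$ with $j_v=j$. We recover $\boldsymbol c^j=\boldsymbol c(\boldsymbol\chi)$ by replacing each such $*$ with $\varphi_v$.

Let $P_j$ and $\hat P_j$ be the distributions of the pattern for $\boldsymbol\theta$ uniform in $\mathbb Z_M^r$ and in $\Theta$, respectively. By Lemma 2.1, $\|P_j-\hat P_j\|_1\le\eta$. Under $P_j$, the entries are independent, and entry $v$ equals $1$ with probability $q_v/M$ and $*$ with probability $1/M$. Because $\boldsymbol\pi$ is multilinear,

$$\sum_{\boldsymbol\chi}P_j(\boldsymbol\chi)\,\boldsymbol\pi(\boldsymbol c(\boldsymbol\chi))=\boldsymbol\pi(\boldsymbol p).\tag{2.3}$$

For $\boldsymbol\theta\in\Theta$ with pattern $\boldsymbol\chi$ in slot $j$, set $V_j(\boldsymbol\theta)=0$ if $\boldsymbol\chi$ has at least two stars. Otherwise set $V_j(\boldsymbol\theta)=\min\{1,P_j(\boldsymbol\chi)/\hat P_j(\boldsymbol\chi)\}$. Let $V=\min_jV_j$. Then $V(\boldsymbol\theta)>0$ only if $\boldsymbol\theta$ separates $\boldsymbol p$. Moreover,

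$$\mathbb E_\Theta[1-V_j]\le\sum_{\boldsymbol\chi}\big(\hat P_j(\boldsymbol\chi)-P_j(\boldsymbol\chi)\big)^++P_j(\text{at least two stars})\le\eta+\frac{r^2}{2M^2}\le\frac{\varepsilon}{M}.$$

Summing over $j$ gives $\mathbb E_\Theta V\ge1-\varepsilon$. By (2.3) and the definition of $V_j$, we have $\mathbb E_\Theta[V\boldsymbol\pi(\boldsymbol c^j)]\le\boldsymbol\pi(\boldsymbol p)$ for every $j$. Hence $\bar{\boldsymbol\kappa}=\mathbb E_\Theta[V\boldsymbol\kappa(\boldsymbol p,\boldsymbol\theta)]/\mathbb E_\Theta V$ has the required properties. ∎

### 2.2. Recovering the Product Multipliers Exactly.

We remove the factor $1/(1-\varepsilon)$ by reserving a small mass for one freely chosen vertex of the box.

Let $A_1,\dots,A_r\subseteq[0,1]$ be nonempty sets of at most $D$ points each, and let $A=\prod_vA_v$. For $\mu>0$, let $\lfloor\mu\rfloor_2=2^{\lfloor\log_2\mu\rfloor}$. Define the set of *masses*

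$$\mathcal M=\big\{\lfloor\gamma\, s(a)\rfloor_2\ \big|\ v\in[r],\ s\in A_v,\ a\in\{0,1\},\ s(a)>0\big\}.$$

We call $(\boldsymbol\tau,m,\boldsymbol\theta)\in\{0,1\}^r\times\mathcal M\times\Theta$ *feasible* for $\boldsymbol s\in A$ if the point

$$\boldsymbol p=\frac{\boldsymbol s-m\boldsymbol\tau}{1-m}\tag{2.4}$$

lies in $[0,1]^r$ and is separated by $\boldsymbol\theta$. We let $\Lambda(\boldsymbol s)$ consist of the vectors

$$m\,\boldsymbol\pi(\boldsymbol\tau)+(1-m)\,\boldsymbol\kappa(\boldsymbol p,\boldsymbol\theta)\tag{2.5}$$

over all feasible triples.

**PROPOSITION 2.3.** *For every $\boldsymbol s\in A$, it holds that $\boldsymbol\pi(\boldsymbol s)\in\operatorname{conv}\Lambda(\boldsymbol s)\subseteq T(\boldsymbol s)$.*

*Proof.* The inclusion in $T(\boldsymbol s)$ follows from $\boldsymbol\kappa(\boldsymbol p,\boldsymbol\theta)\in T(\boldsymbol p)$ and (2.4). By the separation theorem, it remains to find, for each cost vector $\boldsymbol\psi$, some $\bar{\boldsymbol\lambda}\in\operatorname{conv}\Lambda(\boldsymbol s)$ with $\boldsymbol\psi^\intercal\bar{\boldsymbol\lambda}\le\boldsymbol\psi^\intercal\boldsymbol\pi(\boldsymbol s)$.

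Let $\boldsymbol\nu$ minimize $\boldsymbol\psi$ over $T(\boldsymbol s)$. Linear programming duality gives an affine function $l$ with $l(\boldsymbol a)\le\psi_{\boldsymbol a}$ for all $\boldsymbol a$ and $l(\boldsymbol s)=\boldsymbol\psi^\intercal\boldsymbol\nu$. Subtracting $l$ from $\boldsymbol\psi$ changes the cost of all points of $T(\boldsymbol s)$ by the same amount. We may therefore assume that $\boldsymbol\psi\ge\boldsymbol 0$ and $\boldsymbol\psi^\intercal\boldsymbol\nu=0$. It then suffices to construct $\bar{\boldsymbol\lambda}\in\operatorname{conv}\Lambda(\boldsymbol s)$ and $\beta\ge0$ with

$$\bar{\boldsymbol\lambda}\le\beta\boldsymbol\nu+\boldsymbol\pi(\boldsymbol s).\tag{2.6}$$

Below, $\boldsymbol\tau$ ranges over the support of $\boldsymbol\nu$. Since $\boldsymbol\nu\in T(\boldsymbol s)$,

$$\sum_{\boldsymbol\tau:\,\tau_v=a}\nu_{\boldsymbol\tau}=s_v(a),\qquad\forall v\in[r],\ a\in\{0,1\}.\tag{2.7}$$

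In particular, $s_v(\tau_v)>0$. Let $m_{\boldsymbol\tau}=\lfloor\gamma\min_vs_v(\tau_v)\rfloor_2\in\mathcal M$, and let $\boldsymbol p^{\boldsymbol\tau}$ be the corresponding point (2.4). For $a\in\{0,1\}$,

$$p^{\boldsymbol\tau}_v(a)=\frac{s_v(a)-m_{\boldsymbol\tau}\mathbb 1[\tau_v=a]}{1-m_{\boldsymbol\tau}}\ge0,\tag{2.8}$$

so $\boldsymbol p^{\boldsymbol\tau}\in[0,1]^r$. Define $\beta$ by $1/\beta=\sum_{\boldsymbol\tau}\nu_{\boldsymbol\tau}/m_{\boldsymbol\tau}$. By (2.7),

$$\frac1\beta\le\frac2\gamma\sum_{v}\sum_{\boldsymbol\tau}\frac{\nu_{\boldsymbol\tau}}{s_v(\tau_v)}\le\frac{4r}\gamma=\frac1{2\varepsilon}.\tag{2.9}$$

Draw $\boldsymbol\tau$ with probability $\beta\nu_{\boldsymbol\tau}/m_{\boldsymbol\tau}$, and write $m=m_{\boldsymbol\tau}$. Then $\mathbb E[m\boldsymbol\pi(\boldsymbol\tau)]=\beta\boldsymbol\nu$ and $\mathbb Em=\beta$. We claim that

$$\mathbb E\big[(1-m)\,\boldsymbol\pi(\boldsymbol p^{\boldsymbol\tau})\big]\le(1-\beta/2)\,\boldsymbol\pi(\boldsymbol s).\tag{2.10}$$

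Fix a component $\boldsymbol a$. If $s_v(a_v)=0$ for some $v$, then $p_v^{\boldsymbol\tau}(a_v)=0$ by (2.8), and both sides vanish. Otherwise, put

$$X=\sum_v\frac{m\,\mathbb 1[\tau_v=a_v]}{s_v(a_v)},\qquad Y=(r-1)(m+m^2)-X.$$

Each term of $X$ lies in $[0,\gamma]$, and $\mathbb EX=r\beta$ by (2.7). Since $m\le\gamma\le1/6$, we have $-\ln(1-m)\le m+m^2$. Thus (2.8) gives

$$\frac{(1-m)\pi_{\boldsymbol a}(\boldsymbol p^{\boldsymbol\tau})}{\pi_{\boldsymbol a}(\boldsymbol s)}=(1-m)^{1-r}\prod_v\Big(1-\frac{m\,\mathbb 1[\tau_v=a_v]}{s_v(a_v)}\Big)\le e^Y.$$

Because $(r-1)m\le1$, we have $(r-1)(m+m^2)\le rm$. Hence $|Y|\le\max\{rm,X\}\le r\gamma\le1$, and

$$\mathbb EY\le-\beta+r\gamma\beta,\qquad \mathbb EY^2\le r\gamma\,\mathbb E[rm+X]=2r^2\gamma\beta.$$

Using $e^Y\le1+Y+Y^2$ for $|Y|\le1$, we obtain $\mathbb Ee^Y\le1-\beta+3r^2\gamma\beta=1-\beta/2$. This proves (2.10).

Let $\bar{\boldsymbol\kappa}^{\boldsymbol\tau}$ be the vector that Lemma 2.2 provides for $\boldsymbol p^{\boldsymbol\tau}$. Then

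$$\bar{\boldsymbol\lambda}=\mathbb E\big[m\boldsymbol\pi(\boldsymbol\tau)+(1-m)\bar{\boldsymbol\kappa}^{\boldsymbol\tau}\big]$$

belongs to $\operatorname{conv}\Lambda(\boldsymbol s)$. By (2.10), it is at most $\beta\boldsymbol\nu+\frac{1-\beta/2}{1-\varepsilon}\boldsymbol\pi(\boldsymbol s)$. Since $\beta/2\ge\varepsilon$ by (2.9), inequality (2.6) follows. ∎

### 2.3. Two Compact Descriptions.

The first description of the sets $\Lambda(\boldsymbol s)$ is a network that reads the coordinates of $\boldsymbol s$ in the order of their slots $j_v$.

**PROPOSITION 2.4.** *There is an acyclic network with $2^{O(r)}D|\mathcal M|$ nodes and arcs, in which every arc carries a vector in $\mathbb R^{2^r}$ and some arcs carry a label $(v,s_v)$ with $s_v\in A_v$, such that:*

*(a) every source–sink path carries exactly one label for each $v\in[r]$;*

*(b) for each $\boldsymbol s\in A$, the sums of the vectors along the paths labeled by $\boldsymbol s$ are exactly the elements of $\Lambda(\boldsymbol s)$.*

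*Proof.* Checking the cases $\omega_v=0$ and $\omega_v=1$ in (2.2) shows that

$$c_v^j=\mathbb 1[j\ge\theta_v]-\mathbb 1[j>j_v]+\omega_v,\qquad\forall j\ne j_v.\tag{2.11}$$

We build one subnetwork for each $(\boldsymbol\tau,m,\boldsymbol\theta,\boldsymbol\omega)\in\{0,1\}^r\times\mathcal M\times\Theta\times\{0,1\}^r$. Its nodes are the pairs $(j,U)$ with $0\le j\le M$ and $U\subseteq[r]$, where $U$ records the coordinates already read. Put

$$c_v(j,U)=\mathbb 1[j\ge\theta_v]-\mathbb 1[v\in U]+\omega_v.$$

The subnetwork has the following arcs, where $j$ ranges over $\mathbb Z_M$.

- An arc from the source to $(0,\emptyset)$ carries $m\boldsymbol\pi(\boldsymbol\tau)$, and an arc from $(M,[r])$ to the sink carries $\boldsymbol 0$.
- An unlabeled arc from $(j,U)$ to $(j+1,U)$ carries $\frac{1-m}M\boldsymbol\pi(\boldsymbol c(j,U))$.
- Let $v\notin U$ and $s_v\in A_v$. Suppose that $p_v=(s_v-m\tau_v)/(1-m)$ lies in $[0,1]$ and that its $q_v$ satisfies $\theta_v+q_v=j+\omega_vM$. Then an arc labeled $(v,s_v)$ goes from $(j,U)$ to $(j+1,U\cup\{v\})$. It carries $\frac{1-m}M\boldsymbol\pi(\boldsymbol c')$, where $\boldsymbol c'$ is $\boldsymbol c(j,U)$ with entry $v$ replaced by $\varphi_v$.

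A source–sink path adds each $v$ to $U$ exactly once, which proves (a). It does so in slot $j_v$, and it adds at most one coordinate per slot. Hence $(\boldsymbol\tau,m,\boldsymbol\theta)$ is feasible for the labels $\boldsymbol s$ of the path. At a node $(j,U)$ of the path, $v\in U$ exactly when $j>j_v$. By (2.11), the arc used in slot $j$ carries $\frac{1-m}M\boldsymbol\pi(\boldsymbol c^j)$, so the vectors sum to (2.5). Conversely, a feasible triple determines $\boldsymbol\omega$ and such a path. This proves (b).

There are $4^r|\mathcal M||\Theta|$ subnetworks, and each has $O(2^r(M+rD))$ nodes and arcs. The size bound follows because $M=O(r^5)$. ∎

The second description is larger, but it does not impose an order on the coordinates.

**PROPOSITION 2.5.** *There is a family of at most $(2r)^{O(r)}|\mathcal M|$ blocks, each consisting of a product set $\prod_vA'_v\subseteq A$ and an affine map $\mathbb R^r\to\mathbb R^{2^r}$, such that $\Lambda(\boldsymbol s)$ is the set of images of $\boldsymbol s$ under the blocks that contain it.*

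*Proof.* Take one block for each $(\boldsymbol\tau,m,\boldsymbol\theta)$ and each $\boldsymbol q\in\mathbb Z_M^r$ for which the slots $j_v=(\theta_v+q_v)\bmod M$ are distinct. Let $A'_v$ contain those $s_v\in A_v$ for which $p_v\in[0,1]$ and (2.2) yields the prescribed $q_v$. On this product set, each $\boldsymbol c^j$ has at most one nonconstant entry $\varphi_v$, and that entry is affine in $s_v$. Hence (2.5) is affine in $\boldsymbol s$. There are at most $2^r|\mathcal M||\Theta|M^r$ blocks. ∎

## 3. Ideal MILP Formulations Over Several HPs.

In this section, we apply section 2 to every box of every HP and link the results through the axes. Section 3.1 treats forests, and section 3.2 treats general incidence graphs.

A *flag* on axis $v$ is an element $g$ of $F_v=[D_v-1]\times\{\mathrm{lb},\mathrm{ub}\}$. It specifies an interval $\delta_{v,k}$ and one of its endpoints, which we denote by $d_v(g)$. A choice of one flag on each axis is the same as a cell together with one of its vertices.

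We identify each box $Q_{t,i}$ with $[0,1]^{J_t}$ by scaling and translation, and we let $\bar{\boldsymbol z}_{t,i}(\boldsymbol a)$ be its vertex corresponding to $\boldsymbol a\in\{0,1\}^{J_t}$. A flag on an axis $v\in J_t$ is *inside* $Q_{t,i}$ if its interval lies in the corresponding side of the box. Its *position* is then the image of $d_v(g)$ in $[0,1]$.

We apply section 2, in dimension $|J_t|$, with $A_v$ equal to the set of these positions. We denote the resulting sets by $\Lambda_{t,i}(\boldsymbol s)$. There are at most $2rD$ positive numbers $s(a)$, and they all lie in $[1/\Phi,1]$. Hence $|\mathcal M|\le K$.

A *configuration* consists of a cell $C$, a vertex $\boldsymbol z$ of $C$, and a vector $\boldsymbol\lambda^t\in\Lambda_{t,i}(\boldsymbol s^t)$ for each $t$. Here $Q_{t,i}=Q_t(C)$, and $\boldsymbol s^t$ is the position of $\boldsymbol z_{J_t}$ in this box. The configuration determines the point $(\boldsymbol z,\boldsymbol w,\boldsymbol x(C),\boldsymbol y(C))$ with

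$$\boldsymbol w^t=\sum_{\boldsymbol a}\lambda^t_{\boldsymbol a}\,\boldsymbol f^t(\bar{\boldsymbol z}_{t,i}(\boldsymbol a)).\tag{3.1}$$

Let $P_C$ be the set of these points for a fixed cell $C$, and let $S^*=\bigcup_C\operatorname{conv}P_C$.

**LEMMA 3.1.** $S_{\rm in}\subseteq S^*\subseteq S_{\rm out}$.

*Proof.* The inclusion $\Lambda_{t,i}(\boldsymbol s^t)\subseteq T(\boldsymbol s^t)$ gives $P_C\subseteq S_{\rm out}$. The part of $S_{\rm out}$ associated with $C$ is convex, so $S^*\subseteq S_{\rm out}$.

Now fix a vertex $\boldsymbol z$ of $C$. By Proposition 2.3, we can draw each $\boldsymbol\lambda^t$ from $\Lambda_{t,i}(\boldsymbol s^t)$, independently, with mean $\boldsymbol\pi(\boldsymbol s^t)$. By (2.1), the mean of $\boldsymbol w$ is then $\boldsymbol f(\boldsymbol z)$. Thus $\operatorname{conv}P_C$ contains all points that generate the part of $S_{\rm in}$ associated with $C$. ∎

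### 3.1. A Polynomial-Size Formulation That Is Ideal Over Forests.

For each box $Q_{t,i}$, take the network of Proposition 2.4. Replace every arc labeled $(v,s_v)$ by one copy labeled $(v,g)$ for each flag $g$ inside the box with position $s_v$. There are at most two such flags. Let $\mathcal N_t$ be the union of these networks over $i\in[L_t]$, with a common source and a common sink.

We write $E_t$ for the arcs of $\mathcal N_t$ and $E_t(v,g)$ for those labeled $(v,g)$. We write $E_{t,i}^0$ for the arcs that leave the source in the network of $Q_{t,i}$. For an arc $e$ in the network of $Q_{t,i}$, let $\bar{\boldsymbol w}_e$ be the right-hand side of (3.1), evaluated at the vector carried by $e$.

Besides $\boldsymbol z$, $\boldsymbol w$, $\boldsymbol x$, and $\boldsymbol y$, we use flow variables $\boldsymbol h$ and the endpoint weights $\boldsymbol\rho$ that [12] introduces for regular HPs. We refer to the following system as (FLOW):

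$$
\begin{aligned}
&\text{(3.2a)} && \boldsymbol h_t\ge\boldsymbol 0\text{ is a unit source–sink flow in }\mathcal N_t, && \forall t\in[n_Q],\\
&\text{(3.2b)} && \sum_{e\in E_t(v,g)}h_{t,e}=\rho_{v,g}, && \forall t\in[n_Q],\ v\in J_t,\ g\in F_v,\\
&\text{(3.2c)} && z_v=\sum_{g\in F_v}d_v(g)\,\rho_{v,g}, && \forall v\in[n],\\
&\text{(3.2d)} && \boldsymbol w^t=\sum_{e\in E_t}\bar{\boldsymbol w}_e\,h_{t,e}, && \forall t\in[n_Q],\\
&\text{(3.2e)} && y_{t,i}=\sum_{e\in E^0_{t,i}}h_{t,e}, && \forall t\in[n_Q],\ i\in[L_t],\\
&\text{(3.2f)} && x_{v,k}=\rho_{v,(k,\mathrm{lb})}+\rho_{v,(k,\mathrm{ub})},\quad x_{v,k}\in\{0,1\}, && \forall v\in[n],\ k\in[D_v-1].
\end{aligned}
$$

Because $\mathcal N_t$ is acyclic, every $\boldsymbol h_t$ satisfying (3.2a) is the mean of a random source–sink path. By Proposition 2.4(a) and (3.2b), the flag of this path on axis $v\in J_t$ has distribution $\boldsymbol\rho_v$. We use this observation in the next two proofs.

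**PROPOSITION 3.2.** *For every incidence graph, (FLOW) is admissible. In the space of $(\boldsymbol z,\boldsymbol w,\boldsymbol x,\boldsymbol y)$, its LP relaxation is contained in that of (IPPR2).*

*Proof.* Let $S$ be the set modeled by (FLOW). By Proposition 2.4(b), every configuration gives a solution in which each $\boldsymbol h_t$ is a path. Convex combinations of solutions with the same $\boldsymbol x$ are solutions. Hence $S\supseteq S^*\supseteq S_{\rm in}$.

Conversely, consider a solution, and let $C$ be the cell with $\boldsymbol x=\boldsymbol x(C)$. By (3.2b) and (3.2f), every path in a decomposition of $\boldsymbol h_t$ uses only flags of the intervals of $C$. These flags are inside the box of the path, so that box is $Q_t(C)$. Therefore $\boldsymbol y=\boldsymbol y(C)$.

The vectors along such a path sum to an element of $T(\boldsymbol s)$, where $\boldsymbol s$ lists the positions of its flags. Thus the pair $(\boldsymbol z_{J_t},\boldsymbol w^t)$ defined by the path lies in the convex hull that appears in the definition of $S_{\rm out}$. Averaging over the paths gives $S\subseteq S_{\rm out}$.

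For a fractional solution, the same decomposition writes $(\boldsymbol z_{J_t},\boldsymbol w^t,\boldsymbol x_{J_t},\boldsymbol y_t)$ as a convex combination of points that extend to solutions of the constraints of (IPPR2) with index $t$. The remaining variables of (IPPR2) are not shared between HPs. This proves the second claim. ∎

We now prove the main result.

**THEOREM 3.3.** *The admissible formulation (FLOW) is ideal whenever the incidence graph $G$ is a forest. Its size is $O(n_w)+2^{O(r)}n_QLDK$, which is polynomial in $n_w$ and in the largest number $N$ of vertices in an HP.*

*Proof.* By Proposition 2.4, each $\mathcal N_t$ has $2^{O(r)}LDK$ nodes and arcs. The other variables and constraints number $O(n_w+n_QL+rn_QD)$, since $n\le rn_Q$. This gives the stated size.

A box of dimension $r$ has $2^r$ vertices, so $2^r\le N$. Distinct boxes of an HP have distinct lowest vertices, so $L\le N$. We also have $n_Q\le n_w$, $D\le n_QN$, and $K\le2rD$. The size is therefore polynomial in $n_w$ and $N$.

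Suppose now that $G$ is a forest, and consider a point of the LP relaxation. For each $t$, fix a distribution on paths with mean $\boldsymbol h_t$. We glue these distributions by the classical argument for consistent marginals on a tree [18].

Root each component of $G$ at a variable $v$, and draw its flag from $\boldsymbol\rho_v$. Then proceed away from the root. At an HP $t$ with parent $v$, draw a path from the distribution of $t$, conditioned on using the flag already drawn for $v$. This path sets the flags of the children of $t$. Since $G$ is a forest, no flag is set twice.

By induction from the root, each flag has distribution $\boldsymbol\rho_v$ and each path has its prescribed distribution. Every outcome is a family of paths that agree on their flags, and so it gives a solution of (3.2) with binary $\boldsymbol h$, $\boldsymbol\rho$, and $\boldsymbol x$. The mean of these solutions has flows $\boldsymbol h$. All other variables are linear functions of the flows, so this mean is the given point. Hence every vertex of the LP relaxation has binary $\boldsymbol x$. ∎

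In particular, over a forest and without (1.1b), the LP relaxation of (FLOW) gives a valid bound that is at least as good as the mixed-integer optimum of (IPPR2). This holds for every linear objective in $(\boldsymbol z,\boldsymbol w,\boldsymbol x,\boldsymbol y)$.

The theorem also covers small groups of HPs that overlap arbitrarily.

**COROLLARY 3.4.** *Fix an integer $c$. Suppose that the HPs can be divided into groups of at most $c$ members so that merging the nodes of each group, and removing parallel edges, turns $G$ into a forest. Then there is an ideal admissible formulation of size polynomial in $n_w$ and $N$.*

*Proof.* Replace each group by its common refinement on the union of its variables. This HP has dimension at most $cr$ and at most $L^c$ boxes, and the discretization points do not change. Apply Theorem 3.3, and write each original $y_{t,i}$ as a sum of indicators of refined boxes. The size is $O(n_w)+2^{O(cr)}n_QL^cD^2$. In the original variables, refinement leaves $S_{\rm in}$ unchanged, and by (2.1) it can only shrink $S_{\rm out}$. ∎

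### 3.2. A Formulation Over Incidence Graphs of Bounded Treewidth.

When $G$ has cycles, the order in which $\mathcal N_t$ reads its variables need not fit a tree decomposition of $G$. We therefore use Proposition 2.5, together with the standard linear program over a tree decomposition [14].

A *state* of a variable $v$ is a flag in $F_v$. A *state* of an HP $t$ is a box $Q_{t,i}$ together with one of its blocks. Every node of $G$ has at most

$$W=\max\{2D,\ (2r)^{O(r)}LK\}$$

states. The states of adjacent nodes $v$ and $t$ are *compatible* if the flag is inside the box and its position belongs to the set $A'_v$ of the block. An assignment of states to a set of nodes is *consistent* if it is compatible on all edges within that set.

By Proposition 2.5, the consistent assignments to all nodes of $G$ yield exactly the configurations. Since the map of each block is affine, every coordinate of $(\boldsymbol z,\boldsymbol w,\boldsymbol x,\boldsymbol y)$ is a sum of terms, each depending on the state of one node or of two adjacent nodes.

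Take a tree decomposition of $G$ of width $k$ with at most $n+n_Q$ bags, and assign each term to a bag containing its nodes. The point of a consistent assignment $\alpha$ then has the form $\sum_B\boldsymbol\zeta_B(\alpha|_B)$, for suitable vectors $\boldsymbol\zeta_B(\cdot)$. We introduce a variable $\xi_{B,\alpha}\ge0$ for each bag $B$ and each consistent assignment $\alpha$ to $B$. We refer to the following system as (TREE):

$$
\begin{aligned}
&\text{(3.3a)} && \sum_\alpha\xi_{B,\alpha}=1, && \text{for all bags }B,\\
&\text{(3.3b)} && \sum_{\alpha:\,\alpha|_{B\cap B'}=\alpha_0}\xi_{B,\alpha}=\sum_{\alpha:\,\alpha|_{B\cap B'}=\alpha_0}\xi_{B',\alpha}, && \text{for all adjacent }B,B'\text{ and all }\alpha_0,\\
&\text{(3.3c)} && (\boldsymbol z,\boldsymbol w,\boldsymbol x,\boldsymbol y)=\sum_{B,\alpha}\boldsymbol\zeta_B(\alpha)\,\xi_{B,\alpha}, && \boldsymbol x\text{ binary}.
\end{aligned}
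$$

**THEOREM 3.5.** *If $G$ has treewidth $k$, then (TREE) is an ideal admissible formulation of size $O(n_w+(n+n_Q)W^{k+1})$.*

*Proof.* Each bag has at most $W^{k+1}$ assignments, which gives the size.

Consider a point of the LP relaxation. Draw an assignment to a root bag from its distribution $\boldsymbol\xi_B$. Then draw an assignment to each further bag from its distribution, conditioned on agreeing with its parent. By (3.3b), each bag receives its prescribed distribution. The bags that contain a given node form a subtree, so the outcome is a well-defined assignment to all nodes. It is consistent because every edge lies in a bag.

The point is thus a convex combination of binary solutions that come from configurations. Conversely, every configuration gives such a solution. Hence (TREE) is ideal, and its solutions with $\boldsymbol x=\boldsymbol x(C)$ project onto $\operatorname{conv}P_C$. It therefore models $S^*$, and it is admissible by Lemma 3.1. ∎

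*Remark 3.6.* The proofs use multilinearity only within individual boxes. Theorems 3.3 and 3.5 therefore remain valid when $f_j$ is given by a different multilinear function on each box of its HP, with $S_{\rm in}$ and $S_{\rm out}$ defined through the functions of the boxes $Q_t(C)$. This includes the linear regression trees of [12, section 3.5].

## 4. Lower Bounds on the Size of Ideal Formulations.

In this section, we show why section 3 models an intermediate set and why it restricts $G$. The arguments adapt known reductions from the correlation polytope $\operatorname{COR}(q)=\operatorname{conv}\{\boldsymbol\xi\boldsymbol\xi^\intercal\mid\boldsymbol\xi\in\{0,1\}^q\}$ to knapsack polytopes [3, 15] and to graphs with large grid minors [1].

Kaibel and Weltge [11] prove that every extended formulation of $\operatorname{COR}(q)$ has at least $1.5^q$ inequalities. The polytope of an ideal formulation of $S$ projects onto $\operatorname{conv}S$. Its size is therefore at least $1.5^q$ whenever a face of $\operatorname{conv}S$ maps affinely onto $\operatorname{COR}(q)$.

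We also use the following fact about integers $c_e$ and $B\ge2$:

$$\sum_ec_eB^e=0\ \text{ and }\ |c_e|<B\ \ \forall e\quad\Longrightarrow\quad c_e=0\ \ \forall e.\tag{4.1}$$

Indeed, the first nonzero $c_e$ would have to be divisible by $B$.

### 4.1. The Two Extreme Relaxations.

In the next two constructions, every one-dimensional HP carries the identity function.

**PROPOSITION 4.1.** *For every $q\ge2$, there is an instance in which $G$ is a tree, $r=3$, $L=2$, and $n,n_w=O(q^2)$, and for which every ideal formulation of $S_{\rm out}$ has size at least $1.5^q$.*

*Proof.* Consider the equations

$$\xi_i+\xi_j+2\xi'_{ij}+\xi''_{ij}=3,\qquad 1\le i<j\le q,$$

in $m=q^2$ binary variables. Every choice of $\xi_1,\dots,\xi_q$ extends uniquely to a solution, and that solution has $\xi'_{ij}=1-\xi_i\xi_j$. Add the equations with distinct powers of $4$ as weights, and rescale. By (4.1), this gives an equivalent single equation $\sum_{i\in[m]}a_i\xi_i=a_0$, after renumbering the variables, with $a_0,\dots,a_m\in(0,1)$.

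Take variables $z_1,\dots,z_m,z'_0,\dots,z'_m\in[0,1]$. For $i\in[m]$, give $(z'_{i-1},z_i,z'_i)$ the HP with a single box and the function

$$w_i=z'_{i-1}+z_i+z'_i+2z'_{i-1}z_i-2z'_{i-1}z'_i-2z_iz'_i.$$

At the vertices of the box, this function equals $(z'_{i-1}+z_i-z'_i)^2$. Hence $w_i\ge0$ on its convex hull, and $w_i=0$ is attainable exactly on the triangle $z'_i=z'_{i-1}+z_i$.

Add one-dimensional HPs that split $z_i$ at $a_i$ and $z'_m$ at $a_0$. The incidence graph is a tree. Let $\xi_i$ and $\xi_0$ be the variables $x$ of the upper intervals of these HPs. The inequalities

$$w_i\ge0,\qquad z_i\ge a_i\xi_i,\qquad z'_0\ge0,\qquad z'_m\ge a_0\xi_0,\qquad\xi_0\le1$$

are valid for $S_{\rm out}$. The points of $S_{\rm out}$ at which all of them are tight correspond exactly to the binary solutions of $\sum_{i\in[m]}a_i\xi_i=a_0$, with the $z'_i$ equal to the partial sums. The face they define maps onto $\operatorname{COR}(q)$. ∎

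**PROPOSITION 4.2.** *For all integers $h\ge2$ and $b\ge1$, there is an instance in which $G$ is a tree, $n=r=h^2$, $n_w=n+1$, and $L=4^b$, and for which every ideal formulation of $S_{\rm in}$ has size at least $1.5^{hb}$. For $b=h^2$, this bound is $N^{\Omega(\sqrt{\log N})}$.*

*Proof.* Let $B=2^b$, and index the variables by $v=(i,j)\in[h]^2$. Give each $v$ a label $(\alpha_v,\alpha'_v)\in\{0,\dots,B-1\}^2$. Consider the equations $\alpha_{i,j}=\alpha_{i,j+1}$ and $\alpha'_{i,j}=\alpha'_{i+1,j}$. Adding them with distinct powers of $B$ as weights gives a single equation $\sum_vl_v(\alpha_v,\alpha'_v)=0$, with each $l_v$ linear. By (4.1), this equation is equivalent to the system, and each $l_v$ is injective on labels.

Give axis $v$ a one-dimensional HP with $B^2$ intervals whose lower endpoints are the values of $l_v$. Add one HP on all variables, with a single box and the function $w=2\sum_{v<v'}z_vz_{v'}$. The incidence graph is a tree.

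The valid inequalities $z_v\ge\sum_kd_{v,k}x_{v,k}$ define the face of $\operatorname{conv}S_{\rm in}$ generated by the lowest vertices of the cells. At these points,

$$w+\sum_{v,k}d_{v,k}^2x_{v,k}=\Big(\sum_vz_v\Big)^2\ge0.$$

Pass to the face on which the left-hand side vanishes. Then set to zero the variables $x$ of all labels with $\alpha_{i,i}\ne\alpha'_{i,i}$. At the remaining vertices, variable $(i,j)$ has label $(\alpha_i,\alpha_j)$ for arbitrary $\alpha_1,\dots,\alpha_h\in\{0,\dots,B-1\}$. The product of a bit of $\alpha_i$ and a bit of $\alpha_j$ is a linear function of $\boldsymbol x_{(i,j)}$. This face therefore maps onto $\operatorname{COR}(hb)$.

For $b=h^2$, we have $N=4^b+1$ and $hb=b^{3/2}$. ∎

### 4.2. Incidence Graphs of Large Treewidth.

**PROPOSITION 4.3.** *For every $h\ge2$, there is a $k$ with the following property. For every incidence graph $G$ of treewidth at least $k$ and every integer $b\ge1$, there are HPs with incidence graph $G$ and $L\le64^b$ for which every ideal admissible formulation has size at least $1.5^{hb}$.*

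*Proof.* By the excluded grid theorem [16], in its form for walls, every graph of sufficiently large treewidth has a subgraph $G'$ of maximum degree three with an $h\times h$ grid minor. Let $B_i$ be the union of the branch sets in row $i$ and column $i$. The sets $B_1,\dots,B_h$ are connected in $G'$, have at least two nodes each, and intersect pairwise. Every node belongs to at most two of them.

Divide axis $v$ into at most $4^b$ intervals, indexed by the tuples $(\alpha_{v,i})_{i:\,v\in B_i}$ of $b$-bit strings. Let the $t^{\text{th}}$ HP be the grid formed by the intervals of the neighbors of $t$ in $G'$, with its other axes undivided. Then $L\le64^b$.

For an admissible $S$, the set $\operatorname{conv}S$ projects onto $\operatorname{conv}\{(\boldsymbol x(C),\boldsymbol y(C))\}_C$. For each $i$ and each HP $t\in B_i$, set to zero the variables $y$ of the boxes in which two $G'$-neighbors $v,v'\in B_i$ of $t$ have $\alpha_{v,i}\ne\alpha_{v',i}$. On the resulting face, connectivity forces all variables in $B_i$ to share one string $\alpha_i$. Every choice of $\alpha_1,\dots,\alpha_h$ occurs.

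The vector $\boldsymbol x_v$ or $\boldsymbol y_t$ of any node in $B_i\cap B_j$ is a unit vector that determines both $\alpha_i$ and $\alpha_j$. Products of their bits are therefore linear in $(\boldsymbol x,\boldsymbol y)$, and the face maps onto $\operatorname{COR}(hb)$. ∎

Since $1.5^{hb}\ge(64^b)^{h/11}$ and $D\le2n_QL$, Theorem 3.5 and Proposition 4.3 give a characterization. A class of incidence graphs admits ideal admissible formulations of size at most $g(G)L^c$ for all instances, for some function $g$ and some constant $c$, if and only if the class has bounded treewidth.

## 5. Conclusion.

We have strengthened the locally ideal formulation of [12] to one that is at least as tight, remains polynomial in size, and is ideal for every family of HPs whose incidence graph is a forest. The formulation models a relaxation between $S_{\rm in}$ and $S_{\rm out}$, and neither of these two sets admits such a formulation in general.

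Two questions remain. First, for fixed treewidth $k\ge2$, the factor $(2r)^{O(r)}$ in Theorem 3.5 is bounded only by $N^{O(\log\log N)}$ when $r$ is unbounded. We do not know whether polynomial size is possible in that case. Second, our results concern formulation size, and the constants in section 2 are large. Smaller sets $\Lambda(\boldsymbol s)$ in low dimensions would be needed before (FLOW) could be used in computation.
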